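# Counter Braids Above Threshold: The Size of the Message Passing Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*— The message passing decoder of Counter Braids recovers a nonnegative vector of $n$ flow sizes when the fraction of nonzero flows is below a threshold $\epsilon^*$. We ask how large its errors are when the vector is not that sparse. We consider one random layer in which each flow feeds $d\ge3$ counters, and the counter degrees are either Poisson or bounded with maximum $D\ge3$. Put $a_n=\log n/(d-1)^{\log^*n}$ in the first case, and $a_n=(\log n)^{1/\theta}$ with $\theta=1+\log(d-1)/\log(D-1)$ in the second.**

For every $\epsilon<\epsilon^*$ and every fixed nonnegative vector, we prove that with high probability $O(\log\log n)$ iterations estimate all flows to within $O(a_n)$ times the $(\lfloor\epsilon n\rfloor+1)$-th largest flow. The larger flows may have any size.

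Conversely, let the flows be iid integers with finite entropy, whose point probabilities decay at most exponentially. If the counters leave a conditional entropy linear in $n$, then every decoder makes an error of order at least $a_n$ with probability bounded away from zero. In this regime, message passing has the best possible order of maximum error on its graph.

## I. Introduction

Counter Braids [1] measures many network flows with few counters. Each flow is added into a small number of randomly chosen counters. A message passing algorithm later separates the flows by computing upper and lower bounds in alternation.

Lu, Montanari and Prabhakar [2] analyzed one layer of this architecture. They showed that the decoder has a sparsity threshold $\epsilon^*$, given by density evolution. If the fraction of flows above the minimum size is less than $\epsilon^*$, almost all flows are recovered exactly. Above $\epsilon^*$, a positive fraction is decoded incorrectly.

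This analysis gives the same weight to an error of one packet and an error of a million. The difference matters, because flow sizes are heavy-tailed and a counter array of fixed size will sometimes be overloaded. One might expect an undecoded large flow to leave a large error in its own estimate and in those of its neighbors. We study the following question:

> *When the message passing decoder fails, how wrong is it, and can any other decoder do substantially better with the same counters?*

For the ensembles considered here, heavy tails do not pass from the flows to the errors. The errors have a tail lighter than exponential, with a shape determined by the graph.

### A. Comparison with Sketching and Compressed Sensing

The first iteration of the decoder is essentially the Count-Min estimate [3]. With $d$ counters per flow, its error exceeds $x$ with probability at least of order $\mathbb P(f_i>x)^d$. Power-law flows therefore give power-law errors.

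The usual guarantees that cover all flows at once, for Count-Min and for Count-Sketch [4], use order $\log n$ counters per flow. Minton and Price [5] prove sub-Gaussian bounds for Count-Sketch, down to probabilities exponentially small in the number of counters per flow. Expected errors under Zipf's law are determined in [6], and improved Count-Min estimators are given in [7]. Our bounds hold with three counters per flow and need no assumption on the largest flows.

The closest result for message passing is due to Chandar, Shah and Wornell [8]. For a minor variant of the decoder on an expander, they prove
$$\|\widehat{\mathbf f}-\mathbf f\|_1\le O(n/k)\,\|\mathbf f-\mathbf f^{(k)}\|_1,$$
where $\mathbf f^{(k)}$ retains the $k$ largest entries. This holds for all nonnegative vectors simultaneously. When $k$ is a small multiple of $n$ and the other entries are at most $\tau$, it bounds the average error by $O(\tau)$, but the largest error only by $O(n\tau)$. For each fixed vector we obtain $o(\tau\log n)$, and $k/n$ may be any constant below $\epsilon^*$.

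Rosnes and Graell i Amat [9] improve the threshold by spatial coupling and study a Maxwell decoder. Their analysis, like that of [2], concerns the probability of exact recovery.

**Remark.** Two of our tools have precedents. Arora, Daskalakis and Steurer [10] use Laplace transforms to control a min-sum recursion on a tree. For regular graphs, the perturbation in our lower bounds is the tree vector of Guruswami, Manohar and Mosheiff [11], who relate it to a construction of Alon. They complete it to a real null vector by orthogonal projection. We need a completion that is integral, nonnegative and plausible under the flow distribution, and we obtain it from conditional entropy.

### B. Main Results

We subtract the minimum flow size, so that $\mathbf f\in\mathbb R_+^n$. Every flow has degree $d\ge3$, and we write $r=d-1$. The graph $G$ is independent of $\mathbf f$ and comes from one of two ensembles of [2], recalled in Section II-B. In the *Poisson ensemble*, edges choose their counters independently. In the *bounded ensemble*, the counter degrees follow a fixed distribution with largest degree $D\ge3$.

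Logarithms are natural. Let $T_0=1$, $T_{j+1}=e^{T_j}$ and $\log^*x=\min\{j:x\le T_j\}$. With $\theta=1+\log r/\log(D-1)$, define:

| Ensemble | Tail exponent $\psi(x)$ | Error scale $a_n$ |
|---|---|---|
| Poisson | $x\,r^{\log^*x}$ | $\log n\,/\,r^{\log^*n}$ |
| Bounded | $x^\theta$ | $(\log n)^{1/\theta}$ |

Let $\widehat{\mathbf f}(t)$ be the estimate after $t$ iterations. Let $\tau_\epsilon(\mathbf f)$ be the $(\lfloor\epsilon n\rfloor+1)$-th largest entry of $\mathbf f$.

**Theorem 1.** *Fix either ensemble and $0<\epsilon<\epsilon^*$. There is a constant $C$ such that, for each $\mathbf f\in\mathbb R_+^n$, with probability $1-o(1)$,*
$$\|\widehat{\mathbf f}(t)-\mathbf f\|_\infty\le C\,a_n\,\tau_\epsilon(\mathbf f)\qquad\text{for all }t\ge C\log\log n. \tag{1}$$
*Neither $C$ nor the $o(1)$ term depends on $\mathbf f$.*

An $\epsilon$-sparse vector has $\tau_\epsilon=0$, so (1) includes exact recovery. For bounded ensembles, the range of $\epsilon$ cannot be extended past $\epsilon^*$. Indeed, by [2, Theorem 4], the error probability on $\epsilon$-sparse vectors then stays positive however long the decoder runs.

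The next theorem gives the error tail of a single flow.

**Theorem 2.** *Fix either ensemble, and let the flows be iid with any fixed law on $[0,\infty)$. There is a constant $C$ such that, for $x\ge C$ and $t\ge C\log x$,*
$$\lim_{n\to\infty}\mathbb P\big(|\widehat f_i(t)-f_i|>x\big)\le e^{-\psi(x)/C}. \tag{2}$$
*Suppose also that $\mathbb P(f_i>0)>\epsilon^*$, and that $\mathbb P(f_i\ge v)\ge e^{-K(v+1)}$ for some $K$ and all $v\ge0$. Then $C$ can be chosen so that the same limit is at least $e^{-C\psi(x)}$.*

The third theorem concerns arbitrary decoders. A decoder here is any function, possibly randomized, of $G$ and the counter vector $\mathbf c$. It may know the flow distribution and use unlimited computation.

**Theorem 3.** *Fix either ensemble and $\delta>0$. Let the flows be iid with a fixed law $P$ on $\{0,1,2,\dots\}$ such that $H(P)<\infty$ and $P(v)\ge e^{-K(v+1)}$ for some $K$ and all $v$. There is a constant $C$ with the following property. If $n\ge C$ and*
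$$H(\mathbf f\mid G,\mathbf c)\ge\delta n, \tag{3}$$
*then every decoder satisfies*
$$\mathbb P\big(\|\widehat{\mathbf f}-\mathbf f\|_\infty\ge a_n/C\big)\ge1/C .$$

For iid flows, $\tau_\epsilon(\mathbf f)$ is bounded by a constant with high probability. Theorems 1 and 3 therefore match up to a constant factor.

Condition (3) is the usual entropy criterion for being above the threshold of optimal decoding [12]. It has a simple sufficient condition. Let $\beta$ be the number of counters per flow, and let $P$ have finite mean $\bar f$. A nonnegative integer variable with mean $z$ has entropy at most $1+\log(1+z)$. Applying this to the counters and using concavity gives
$$\tfrac1nH(\mathbf f\mid G,\mathbf c)\ge H(P)-\beta\big[1+\log(1+d\bar f/\beta)\big].$$
For fixed $\beta<1$, this is positive for geometric laws with large mean. It is also positive for the power laws $P(v)\propto(v+M)^{-\alpha}$ with $\alpha>2$ and $M$ large.

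For regular graphs with $\beta=d/D<1$ fixed, $\theta$ tends to $2$ as $d\to\infty$. No linear measurement scheme with $\beta<1$ can guarantee an exponent above $2$ for all flow distributions.

**Proposition 1.** *Let the flows be iid with density $z^2e^{-z}/2$ on $[0,\infty)$. For any real measurement matrix with at most $\beta n$ rows, $\beta<1$, and any decoder, at least $(1-\beta)n/2$ flows satisfy*
$$\mathbb P\big(|\widehat f_i-f_i|\ge x\big)\ge\tfrac14e^{-2x^2/(1-\beta)}\qquad\text{for all }x>0 .$$

## II. Proof Overview

We first rewrite the algorithm as a recursion for its errors. The proof then has four parts: an upper tail bound on a tree, its transfer to finite graphs, a subgraph that produces large errors, and the converse for arbitrary decoders.

### A. Single-Layer Message Passing Algorithm

Counter $a$ holds $c_a=\sum_{i\in\partial a}f_i$. Parallel edges are counted with multiplicity and carry separate messages. Notation such as $\partial a\setminus i$ excludes only the edge under consideration.

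The decoder of [1], [2] starts from $\nu_{ia}(0)=0$ and computes
$$\mu_{ai}(t)=\max\Big\{c_a-\sum_{j\in\partial a\setminus i}\nu_{ja}(t-1),\,0\Big\},\qquad
\nu_{ia}(t)=\begin{cases}\min_{b\in\partial i\setminus a}\mu_{bi}(t),&t\text{ odd},\\ \max_{b\in\partial i\setminus a}\mu_{bi}(t),&t\text{ even}.\end{cases}$$
The estimate $\widehat f_i(t)$ uses the rule for $\nu_{ia}(t)$ with all $b\in\partial i$.

The following is the anti-monotonicity property of [1], written in terms of errors.

**Lemma 1.** *Put $X_{ia}(t)=|\nu_{ia}(t)-f_i|$ and $Y_{ai}(t)=\sum_{j\in\partial a\setminus i}X_{ja}(t-1)$. Then $X_{ia}(0)=f_i$ and*
$$X_{ia}(t)=\begin{cases}\min_{b\in\partial i\setminus a}Y_{bi}(t),&t\text{ odd},\\ \min\{f_i,\ \min_{b\in\partial i\setminus a}Y_{bi}(t)\},&t\text{ even}.\end{cases} \tag{4}$$
*The error $|\widehat f_i(t)-f_i|$ is given by (4) with all $b\in\partial i$. These quantities are nondecreasing and positively homogeneous in $\mathbf f$. They do not increase when $t$ is replaced by $t+2$.*

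**Proof.** By induction, $\nu_{ia}(t)\le f_i$ for even $t$ and $\nu_{ia}(t)\ge f_i$ for odd $t$. Thus $\mu_{ai}(t)$ equals $f_i+Y_{ai}(t)$ for odd $t$, and $\max\{f_i-Y_{ai}(t),0\}$ for even $t$. This gives (4), which is monotone and homogeneous. The last claim follows by iterating from $X_{ia}(2)\le f_i=X_{ia}(0)$. ■

### B. Notations

**Definition 1.** (Ensembles) *Each flow has $d$ sockets, and a graph is a map from the $dn$ sockets to $m$ counters.*

- *In the Poisson ensemble with parameter $\gamma>0$, we take $m=\lceil dn/\gamma\rceil$ and a uniformly random map. We put $\rho_{k+1}=e^{-\gamma}\gamma^k/k!$.*
- *In the bounded ensemble, there are $\rho_k\,dn/k$ counters of degree $k$ for $1\le k\le D$, where $\rho_D>0$. The map is uniform subject to these degrees. We consider those $n$ for which the counts are integers.*

*In both cases $\rho(z)=\sum_k\rho_kz^{k-1}$.*

With $g(q)=(1-\rho(1-q))^r$, the threshold of [2] is
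$$\epsilon^*=\sup\{\epsilon\in(0,1]:\ \epsilon\,g(g(q))<q\text{ for all }q\in(0,1]\}. \tag{5}$$
It is positive because $g(q)\le\rho'(1)q$.

**Definition 2.** (Tree recursion) *Let $F$ be a random size in $[0,\infty]$, and let $X_0$ have the law of $F$. For $t\ge1$, define the following laws, using independent copies throughout.*

- *$Y_t$ is a sum of copies of $X_{t-1}$, whose number has generating function $\rho$.*
- *$U_t$ is the minimum of $r$ copies of $Y_t$.*
- *$X_t=U_t$ for odd $t$, and $X_t=\min\{F,U_t\}$ for even $t$.*
- *$\Delta_t$ is defined like $X_t$, with $d$ copies in place of $r$.*

*The two-level law with parameter $\epsilon$ has $F=\infty$ with probability $\epsilon$ and $F=1$ otherwise.*

This is (4) on a random tree, so the monotonicity statements of Lemma 1 hold in stochastic order. The letter $C$ denotes constants that may change from line to line. They never depend on $n$, $x$ or $t$.

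### C. Proof of Main Results

**Theorem 4.** *For the two-level law with $0<\epsilon<\epsilon^*$, there is $C$ such that $\mathbb P(Y_t>x)\le e^{-\psi(x)/C}$ whenever $x\ge C$ and $t\ge C\log x$.*

**Theorem 5.** *Fix $\epsilon\in(0,1)$ and let $1\le t=O(\log\log n)$. Let $Y_t$ come from the two-level law. Uniformly in $\mathbf f\in\mathbb R_+^n$ and $x>0$,*
$$\mathbb P\big(\|\widehat{\mathbf f}(t)-\mathbf f\|_\infty>x\,\tau_\epsilon(\mathbf f)\big)\le2dn\,\mathbb P(Y_t>x)+o(1).$$

**Theorem 6.** *Suppose that $\mathbb P(F>0)>\epsilon^*$ and $\mathbb P(F\ge v)\ge e^{-K(v+1)}$ for all $v\ge0$. There is $C$ such that $\mathbb P(\Delta_t>x)\ge e^{-C\psi(x)}$ whenever $x\ge C$ and $t\ge C\log x$.*

To deduce Theorem 1, note that $\psi(Aa_n)\ge Ar^{-2}\log n$ for fixed $A\ge1$ and large $n$. In the Poisson case this uses $a_n\ge\log\log n$. Choose $A$ so that Theorem 4 gives $\mathbb P(Y_t>Aa_n)\le n^{-2}$ for $t\ge C\log\log n$. Apply Theorem 5 at two consecutive such iterations. Lemma 1 extends the bound to all later ones.

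For Theorem 2, the neighborhood of a flow at fixed depth converges in total variation to the tree of Definition 2. This is standard, and also follows from Lemma 4 below. The limit in (2) is therefore $\mathbb P(\Delta_t>x)$, with $F$ distributed as a flow.

Choose $0<\epsilon<\epsilon^*$ and $\tau>0$ with $\mathbb P(F>\tau)\le\epsilon$. Then $\Delta_t$ is stochastically at most $\tau Y_t$, with $Y_t$ from the two-level law. Since $\psi(x/\tau)\ge\psi(x)/C$ for large $x$, Theorem 4 gives (2). Theorem 6 gives the lower bound.

Theorems 4, 5 and 6 are proved in Sections III, IV and V. Section VI proves Theorem 3 and Proposition 1.

## III. Density Evolution for Error Sizes

In this section $F$ has the two-level law with $\epsilon<\epsilon^*$. The density evolution of [2] tracks whether an error is nonzero. The same equations track whether it is infinite. If $q_t=\mathbb P(X_t=\infty)$, then
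$$q_0=\epsilon,\qquad q_{2t+1}=g(q_{2t}),\qquad q_{2t+2}=\epsilon\,g(q_{2t+1}). \tag{6}$$
By (5), the sequence $q_{2t}$ decreases and its only possible limit is $0$. Hence $q_t\to0$.

We first obtain one exponential moment. Since $X_t$ can be infinite, we truncate it at a level that grows with $t$.

**Lemma 2.** *There are $s>0$ and $t_0$ such that, with $M_t=\frac12(3/2)^{t-t_0}$,*
$$\mathbb E\exp\big(\min\{sX_t,M_t\}\big)\le2\qquad\text{for all }t\ge t_0. \tag{7}$$

**Proof.** By dominated convergence, there is $\eta>0$ with
$$\int_0^\infty e^u\min\{\eta,\ \rho(2)^2e^{-4u/3}\}\,du\le\tfrac13 .$$
Choose $t_0$ with $q_{t_0},q_{t_0+1}<\eta$. Then choose $s$ so that $\mathbb P(sX_t>1/2)\le\eta$ for $t=t_0$ and $t=t_0+1$. By monotonicity, this holds for all $t\ge t_0$.

We prove (7) by induction. It holds at $t_0$ because $e^{1/2}<2$. Assume it at $t$, and let $0\le u\le M_t$. If a sum of nonnegative terms exceeds $u$, it is still at least $u$ after each term is truncated at $M_t$. Markov's inequality gives
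$$\mathbb P(sY_{t+1}>u)\le\rho(2)e^{-u}.$$
Now let $0\le u\le M_{t+1}$, so that $2u/3\le M_t$. Since $r\ge2$,
$$\mathbb P(sX_{t+1}>u)\le\mathbb P(sY_{t+1}>2u/3)^2\le\rho(2)^2e^{-4u/3}.$$
Splitting the following integral at $u=1/2$, we obtain
$$\mathbb E e^{\min\{sX_{t+1},M_{t+1}\}}=1+\int_0^{M_{t+1}}e^u\,\mathbb P(sX_{t+1}>u)\,du\le e^{1/2}+\tfrac13<2.\qquad■$$

Each further iteration multiplies the available exponent by $r$.

**Lemma 3.** *Let $z_0=2$ and $z_{k+1}=\rho(z_k)^r$. For $t\ge t_0$, $k\ge1$ and $x>0$,*
$$\mathbb P(U_{t+k}>x)\le z_k\,e^{-sr^kx}+2\,(r\rho'(1))^ke^{-M_t}. \tag{8}$$

**Proof.** Use $X_j\le U_j$, and bound each minimum of $r$ terms by their average. After $k$ steps this gives
$$U_{t+k}\le r^{-k}\sum_{j=1}^{L_k}X_t^{(j)} .$$
Here $L_k$ is the size of generation $k$ in a branching process with offspring generating function $\rho(z)^r$. The $X_t^{(j)}$ are iid and independent of $L_k$. We have $\mathbb E2^{L_k}=z_k$ and $\mathbb EL_k=(r\rho'(1))^k$.

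By (7), the probability that some summand has $sX_t^{(j)}>M_t$ is at most the second term of (8). Otherwise truncation does not change the sum. Markov's inequality and (7) then give the first term. ■

**Proof of Theorem 4.** We choose $k$ in (8), for large $x$.

In the bounded case, $\rho(z)\le z^{D-1}$ for $z\ge1$. Hence $\log z_k\le(r(D-1))^k\log2$. Take the largest $k$ with $(D-1)^k\le sx$. Then $r^k\ge(sx)^{\theta-1}/r$, and
$$z_ke^{-sr^kx}\le e^{-(1-\log2)sr^kx}\le e^{-x^\theta/C}.$$

In the Poisson case, put $b=\max\{r\gamma,1\}$, so that $z_{k+1}\le e^{bz_k}$. Since $2b\le e^b$ and $z_k\ge1$, we have $2bz_{k+1}\le e^{2bz_k}$. Therefore $z_k\le T_{k+k_0}$, where $k_0=\log^*(4b)$. Take $k=\log^*x-1-k_0$. Then $z_k<x$, and
$$z_ke^{-sr^kx}\le x\exp\big(-sr^{-1-k_0}\psi(x)\big)\le e^{-\psi(x)/C}.$$

In both cases $k=O(\log x)$, while $\psi$ grows at most polynomially and $M_t$ grows geometrically. The second term of (8) is thus at most $e^{-\psi(x)}$ once $t+k\ge C\log x$. The theorem follows from $\mathbb P(Y_t>x)^r=\mathbb P(U_t>x)$. ■

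## IV. From the Tree to the Finite Graph

Local convergence alone cannot control all $n$ flows. We need a multiplicative comparison with the tree, and we must handle flows near short cycles.

To *open* a socket is to reveal its counter and all sockets attached to that counter. A flow is *met* once one of its sockets has been revealed. An opening is *clean of size $k$* if it reveals $k$ further sockets, belonging to $k$ distinct unmet flows other than the owner of the opened socket.

**Lemma 4.** *After any adaptive sequence of openings, the unrevealed sockets are mapped uniformly to the unopened counters, subject to the degrees in the bounded case.*

*Suppose that at most $n^{1/3}$ sockets have been revealed, and let $k\le n^{1/3}$. The next opening is clean of size $k$ with probability*
$$\rho_{k+1}\exp\big(O((k+1)n^{-2/3})\big). \tag{9}$$
*Given this event, its $k$ flows are a uniform sample of the eligible flows.*

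**Proof.** Conditioning a uniform map on the revealed preimages leaves a uniform map on the rest.

In the bounded case, the next counter has degree $k+1$ with probability $\rho_{k+1}(1+O(n^{-2/3}))$. In the Poisson case, the number of further sockets is binomial with $dn-O(n^{1/3})$ trials and success probability $1/(m-O(n^{1/3}))$. Its mass at $k$ has the form (9).

Given their number, the further sockets are a uniform sample. Each violates cleanliness with conditional probability $O(n^{-2/3})$. This proves (9), and the last claim follows by symmetry. ■

**Proof of Theorem 5.** Mark the $\lfloor\epsilon n\rfloor$ largest flows with $\infty$ and the others with $1$. Let $\overline Y_{ai}(t)$ be the result of (4) with these marks as sizes. By Lemma 1, for every $\tau>\tau_\epsilon(\mathbf f)$ and every $a\in\partial i$,
$$|\widehat f_i(t)-f_i|\le\tau\,\overline Y_{ai}(t). \tag{10}$$
It suffices to find, for every flow, one edge with $\overline Y_{ai}(t)\le x$.

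The *branch* of a socket is obtained by opening it, then opening the other sockets of the flows just found, and continuing for $t$ rounds in all. Call the branch clean if all these openings are clean. A clean branch and its marks determine $\overline Y_{ai}(t)$ by the tree recursion.

With probability $1-o(1)$, all counter degrees are at most $\log n$. Every ball of radius $2t$ then has $n^{o(1)}$ edges. Condition on such degrees, so that the graph is a uniform matching of sockets to counter slots. In a breadth-first exposure of one ball, each edge closes a cycle with probability at most $n^{-1+o(1)}$. Two such edges occur with probability at most $n^{-2+o(1)}$. Hence, with probability $1-o(1)$, the ball around every flow contains at most one cycle.

On this event every flow has a clean branch. If the cycle passes through the flow, it uses two of its edges. Otherwise it lies beyond just one edge. Since $d\ge3$, some edge is a bridge leading to a tree.

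Now remove the conditioning and fix a socket. List the flows found at each opening in random order. Fix an ordered, marked tree with at most $n^{1/4}$ sockets. During a clean exploration of this tree, each new flow has mark $\infty$ with probability $\epsilon+O(n^{-2/3})$. By Lemma 4, the probability that the branch is clean and equals this tree is at most
$$\exp\big(O(n^{1/4-2/3})\big)\le2$$
times its probability in Definition 2.

Sum over trees and then over sockets. The probability that some clean branch of this size has $\overline Y_{ai}(t)>x$ is at most $2dn\,\mathbb P(Y_t>x)$. Letting $\tau\downarrow\tau_\epsilon(\mathbf f)$ in (10) completes the proof. ■

## V. Subgraphs That Produce Large Errors

Both lower bounds use a tree that turns one large change at its root into many unit changes at its boundary.

**Definition 3.** (Funnel) *Given positive integers $k_1,\dots,k_h$, put $v_0=1$ and $v_j=k_jv_{j-1}$. The funnel is a tree whose root is a flow at level $h$. The root has $d$ child counters, and every other flow at a level $j\ge1$ has $r$. Each child counter of a level $j$ flow has exactly $k_j$ child flows, at level $j-1$.*

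*The $r$ remaining sockets of each level $0$ flow are called loose. A flow at level $j$ has weight $v_j$. We put $N=r^hv_h$.*

At every counter of a funnel, the weight of the parent equals the total weight of the children.

**Lemma 5.** *A funnel has $dN$ loose sockets, and its flows have total weight at most $dN$. For every $x\ge2$ there is a funnel with*
$$v_h\ge x,\qquad h\le C\log x,\qquad N\le C\psi(x),\qquad \prod_a\rho_{\deg a}\ge e^{-CN},$$
*where the product is over its counters.*

**Proof.** Level $j<h$ contains $dr^{h-1-j}v_h/v_j$ flows. There are therefore $dr^hv_h=dN$ loose sockets. The total weight is
$$v_h\Big(1+d\,\frac{r^h-1}{r-1}\Big)\le dN .$$

In the bounded case, take $k_j=D-1$ and stop at the first $h$ with $v_h\ge x$. Then $N\le r(D-1)x^\theta$.

In the Poisson case, take
$$k_j=\min\{3^{v_{j-1}},\ \lceil x/v_{j-1}\rceil\},$$
with the same stopping rule. For $j<h$ the first term is selected, so $T_j\le v_j<x$. Hence $h\le\log^*x$. Also $v_h\le2x$, so $N\le2\psi(x)$.

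In both cases,
$$\log(1/\rho_{k_j+1})\le Ck_j(1+\log k_j)\le Ck_jv_{j-1}.$$
Here $k_jv_{j-1}$ is the total weight of the children of the counter. Summing over counters gives the last claim. ■

**Proof of Theorem 6.** Choose $\sigma\in(0,1]$ with $\epsilon'=\mathbb P(F\ge\sigma)>\epsilon^*$. Replacing $F$ by $\sigma\mathbf 1\{F\ge\sigma\}$ only decreases errors. The resulting errors are multiples of $\sigma$, and their probabilities of being nonzero obey (6) with $\epsilon'$ in place of $\epsilon$.

By (5), some $q\in(0,1]$ satisfies $q\le\epsilon'g(g(q))$. In particular $q\le\epsilon'$ and $g(q)>0$. Induction in (6) shows that, for the original law,
$$\mathbb P(X_t\ge\sigma)\ge\min\{q,g(q)\}>0\qquad\text{for all }t. \tag{11}$$

Take the funnel of Lemma 5 for the target $2x/\sigma$, and let $t\ge h$. Consider the following events on the tree defining $\Delta_t$.

1. Its top levels form this funnel.
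2. Every funnel flow at a level $j\ge1$ has size at least $v_j$.
3. Every level $0$ flow sends its parent a message with error at least $\sigma$.

The first has probability at least $e^{-CN}$. Given the first, the other two are independent. The second has probability at least $e^{-2KdN}$ by the bound on total weight. The third has probability at least $e^{-CN}$ by (11).

When all three occur, induction in (4) shows that the error at level $j$ is at least $\sigma v_j$. Hence $\Delta_t\ge\sigma v_h>x$. Finally, $N\le C\psi(x)$. ■

## VI. Lower Bounds for Arbitrary Decoders

We assign sizes to a funnel in two ways that its own counters cannot distinguish. The two assignments differ on the loose sockets, and the rest of the graph must hide this difference.

Condition (3) shows that the rest of the graph can hide a bounded change in one flow. The following lemma extends this to $N$ increases and $N$ decreases, at a cost exponential in $N$. It needs no independence between counters.

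### A. Combining Many Small Changes

**Lemma 6.** *Let $p$ be a probability mass function on $\mathbb Z^m$, and let $Z$ be a random vector in $\mathbb Z^m$. Put $W=\sum_{j=1}^N(Z_j-Z_j')$, using independent copies of $Z$. For $\kappa>0$, let*
$$\mathcal E=\Big\{y:\ \mathbb E\sqrt{p(y+W)}\ge(\kappa/2)^{2N}\sqrt{p(y)}\Big\}.$$
*Then*
$$\mathbb E\sum_y\sqrt{p(y)\,p(y+Z)}\le\frac\kappa2+\sqrt{p(\mathcal E)}. \tag{12}$$

**Proof.** On $\ell^2(\mathbb Z^m)$, define the contraction $(S\chi)(y)=\mathbb E\chi(y+Z)$. The operator $A=SS^*$ is positive semidefinite and preserves nonnegativity. Moreover, $(A^N\chi)(y)=\mathbb E\chi(y+W)$.

Put $\phi=\sqrt p$ and $\chi=\phi\mathbf 1_{\mathcal E^c}$. By the definition of $\mathcal E$,
$$\langle\chi,A^N\chi\rangle\le\langle\chi,A^N\phi\rangle\le(\kappa/2)^{2N}\|\chi\|^2 .$$
Jensen's inequality for the spectral measure of $A$ gives
$$\|S^*\chi\|^2=\langle\chi,A\chi\rangle\le(\kappa/2)^2\|\chi\|^2\le(\kappa/2)^2 .$$
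The left side of (12) equals
$$\langle\phi,S\phi\rangle=\langle S^*\chi,\phi\rangle+\langle\phi-\chi,S\phi\rangle .$$
By Cauchy–Schwarz, the two terms are at most $\kappa/2$ and $\sqrt{p(\mathcal E)}$. ■

### B. Proof of Theorem 3

We may assume $\delta\le1$. Since $H(P)<\infty$, there is an integer $M\ge1$ such that $f_i\mathbf 1\{f_i>M\}$ has entropy at most $\delta/4$. Put $\kappa=\delta/(5M)$.

Take the funnel of Lemma 5 for $x=\eta a_n$. For fixed $\eta\le1$ and large $n$, we have $\psi(x)\le\eta\log n$. We can therefore fix $\eta>0$ so small that $N\le\log n$ and
$$\prod_a\rho_{\deg a}\ge n^{-0.01},\qquad e^{-K(M+1)dN}\ge n^{-0.01},\qquad \alpha:=(\kappa/2)^{2N}\ge n^{-0.01}. \tag{13}$$

*Step 1: Finding many funnels.* Perform $\lfloor n^{0.3}\rfloor$ trials. Each starts at the lowest-numbered unmet flow and opens sockets in breadth-first order, following the funnel. It fails at the first opening that is not clean of the required size. It succeeds when the funnel is complete, leaving the loose sockets unopened. Abandon the whole exploration if a counter of degree above $\log n$ appears, which has probability $o(1)$.

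Until then, each trial reveals $O(\log n)$ sockets, so Lemma 4 applies throughout. Each trial succeeds with conditional probability at least $n^{-0.01}/2$. Summing (9) over $k$ shows that an opening is unclean with probability $O(n^{-2/3})$.

With probability $1-o(1)$, therefore, the exploration finishes, all openings are clean, and we find at least $n^{0.28}$ disjoint funnels. Their loose sockets are then unrevealed.

We condition on this event from now on. It is determined by the record of the exploration and is independent of $\mathbf f$. The conditioning changes probabilities by $o(1)$. Since $H(P)<\infty$, it changes the entropy in (3) by $o(n)$.

*Step 2: The rest of the graph.* Let $J$ consist of the met flows and the $\lceil n^{0.9}\rceil$ lowest-numbered unmet flows. Choose a flow $I$ uniformly outside $J$. Call the flows outside $J\cup\{I\}$ the *bulk*. Call the unrevealed sockets of $J\cup\{I\}$ *free*.

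Let $\mathcal H$ record the exploration, the index $I$, the counters of all bulk sockets, and the multiset of counters of the free sockets. Let $\pi$ be the empirical distribution of this multiset. Given $\mathcal H$, Lemma 4 shows that the multiset is assigned to the free sockets in uniformly random order.

There are at least $n^{0.9}$ free sockets. The loose sockets and the sockets of $I$ number at most $n^{1/3}$. Comparing sampling with and without replacement gives the following fact.

> (∗) Given $\mathcal H$ and $\mathbf f$, the counters of the loose sockets and of the sockets of $I$ are within total variation distance $n^{2/3-0.9}=o(1)$ of iid samples from $\pi$.

Let $\mathbf b\in\mathbb Z^m$ be the contribution of the bulk to the counters, and let $p$ be its conditional mass function given $\mathcal H$. Given $\mathcal H$, the vector $\mathbf b$ is independent of the assignment of the free sockets and of the sizes outside the bulk.

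*Step 3: Changing one flow.* Let $u$ be the sum of the unit vectors of the $d$ counters of $I$. Subadditivity of entropy gives
$$\delta n-o(n)\le2n^{0.9}H(P)+n\,H(f_I\mid G,I,\mathbf c,\mathbf f_J).$$
The variables $\mathcal H$, $u$ and $\mathbf b+f_Iu$ are functions of $(G,I,\mathbf c,\mathbf f_J)$. With $V=f_I\mathbf 1\{f_I>M\}$, it follows for large $n$ that
$$H(f_I\mid\mathcal H,\,u,\,\mathbf b+f_Iu,\,V)\ge\delta/2. \tag{14}$$

Put $w_v(y)=P(v)\,p(y-vu)$. The left side of (14) equals
$$\mathbb E\sum_{v\le M}\sum_yw_v(y)\log\Big(1+\sum_{v'\le M,\ v'\ne v}\frac{w_{v'}(y)}{w_v(y)}\Big).$$
Use $\log(1+\sum_jz_j)\le\sum_j\sqrt{z_j}$ for $z_j\ge0$, and $\sum_v\sqrt{P(v)P(v+\ell)}\le1$. The expression is then at most
$$2\sum_{\ell=1}^M\mathbb E\sum_y\sqrt{p(y)\,p(y+\ell u)} .$$
Fix an $\ell\in\{1,\dots,M\}$ whose expectation is at least $\delta/(4M)$.

Given $\mathcal H$, let $Z$ be $\ell$ times the sum of $d$ unit vectors with iid indices from $\pi$. The sum over $y$ lies in $[0,1]$, so (∗) yields
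$$\mathbb E\sum_y\sqrt{p(y)\,p(y+Z)}\ge\kappa. \tag{15}$$

*Step 4: Changing many counters.* Given $\mathcal H$, let $W$ be as in Lemma 6 and independent of $\mathbf b$. Put
$$\Lambda=p(\mathbf b+W)/p(\mathbf b).$$
Average (12) over $\mathcal H$. By (15) and concavity of the square root, $\mathbb P(\mathbf b\in\mathcal E)\ge\kappa^2/4$.

Also $\mathbb E\Lambda\le1$. By Markov's inequality, with probability at least $\kappa^2/8$ we have both
$$\mathbb E[\sqrt\Lambda\mid\mathcal H,\mathbf b]\ge\alpha
\qquad\text{and}\qquad
\mathbb E[\Lambda\mid\mathcal H,\mathbf b]\le8/\kappa^2 .$$
On this event, the Paley–Zygmund inequality for $\sqrt\Lambda$ gives
$$\mathbb P(\Lambda\ge\alpha^2/4\mid\mathcal H,\mathbf b)\ge\alpha^2\kappa^2/32. \tag{16}$$

*Step 5: Exchanging the sizes of two funnels.* Say that a funnel is in the *even state* if its level $j$ flows have size $\ell v_j$ for even $j$ and size $0$ for odd $j$. Define the *odd state* with the parities reversed.

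Each counter of the funnel has the same value in both states. Every loose socket carries $\ell$ in the even state and $0$ in the odd state. The two root sizes differ by $\ell v_h\ge x$. By Lemma 5 and (13), each state has probability at least $n^{-0.01}$.

Pair the funnels in order of discovery. A pair is *active* if one member is in each state. With probability $1-o(1)$, the number $R$ of active pairs is at least $n^{0.25}$. Let $\omega\in\{1,2\}^R$ specify which member of each active pair is in the even state.

Give the decoder $I$, the set of active pairs, and all sizes in $J\cup\{I\}$ outside the active pairs. Given this information and $G$, the vector $\omega$ is uniform, and $\mathbf b$ is independent of it with law $p$. Up to a known vector, the counters equal
$$\mathbf b+\ell\sum_{j=1}^Ru_j^{\rm even}.$$
Here $u_j^{\rm even}$ sums the unit vectors of the counters at the loose sockets of the even member of pair $j$. Define $u_j^{\rm odd}$ likewise.

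Changing only coordinate $j$ of the true $\omega$ multiplies its posterior probability by
$$\Lambda_j=\frac{p(\mathbf b+W_j)}{p(\mathbf b)},\qquad W_j=\ell\,(u_j^{\rm even}-u_j^{\rm odd}).$$
The posterior probability of the true $\omega$ is thus at most $1/(1+\sum_j\Lambda_j)$.

Each funnel has exactly $dN$ loose sockets. By (∗), given $\mathcal H$ and $\mathbf f$, the $W_j$ are jointly within $o(1)$ of independent copies of $W$. Suppose that (16) holds and $R\ge n^{0.25}$. A binomial tail bound then gives, with probability $1-o(1)$,
$$\sum_j\Lambda_j\ge\frac{\alpha^2}4\cdot\frac{R\,\alpha^2\kappa^2}{64}\ge n^{0.2}.$$
So with probability at least $\kappa^2/8-o(1)$, the true $\omega$ has posterior probability at most $n^{-0.2}$.

Consider any guess of $\omega$. Conditioning on the observations shows that the event "the guess is correct and has posterior probability at most $n^{-0.2}$" has probability at most $n^{-0.2}$. Every guess is therefore wrong with probability at least $\kappa^2/8-o(1)$.

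An estimate with $\|\widehat{\mathbf f}-\mathbf f\|_\infty<x/2$ determines $\omega$, by rounding each root to the nearer of its two possible sizes. Hence
$$\mathbb P\big(\|\widehat{\mathbf f}-\mathbf f\|_\infty\ge\eta a_n/2\big)\ge\kappa^2/8-o(1).\qquad■$$

### C. Proof of Proposition 1

We use Le Cam's two-point argument. Let $\Pi$ be the orthogonal projection onto the kernel of the matrix. Its diagonal entries lie in $[0,1]$ and sum to at least $(1-\beta)n$. At least $(1-\beta)n/2$ of them are therefore at least $(1-\beta)/2$.

For such an index $i$, put $\mathbf v=2x\,\Pi e_i/\Pi_{ii}$. Then $v_i=2x$ and $\|\mathbf v\|_2^2\le8x^2/(1-\beta)$. If $p$ is the joint density of the flows, direct integration gives
$$B:=\int\sqrt{p(\mathbf f)\,p(\mathbf f+\mathbf v)}\,d\mathbf f=\prod_j\Big(1+\frac{|v_j|}2\Big)e^{-|v_j|/2}\ge e^{-\|\mathbf v\|_2^2/8}.$$

The vectors $\mathbf f$ and $\mathbf f+\mathbf v$ have the same measurements. Any estimate of coordinate $i$ is at distance at least $x$ from one of them. Thus
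$$2\,\mathbb P\big(|\widehat f_i-f_i|\ge x\big)\ge\int\min\{p(\mathbf f),p(\mathbf f+\mathbf v)\}\,d\mathbf f\ge B^2/2,$$
where the last step is Cauchy–Schwarz. ■

## VII. Conclusion

For a random layer with flow degree $d\ge3$, the threshold $\epsilon^*$ also governs approximate recovery. Any fixed fraction of the flows below $\epsilon^*$ may be arbitrarily large without entering the error bound. Under the hypotheses of Theorem 3, knowledge of the flow distribution and unlimited computation improve the maximum error by at most a constant factor. Bounding the counter degrees changes its order, from $\log n/(d-1)^{\log^*n}$ to $(\log n)^{1/\theta}$.

Our upper and lower constants do not match, and Theorem 3 gives a probability bounded away from zero rather than tending to one. We have not treated flows of degree two, irregular flow degrees, or the propagation of errors across several layers.
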